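# Two slow modes can make the Broyden Rank Reduction method diverge, for any fixed memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Broyden Rank Reduction method computes a fixed point of a map $f$ while storing only $p$ rank-one corrections to the initial matrix $-I$. Van de Rotten and Verduyn Lunel suggested that a small $p$ may suffice because the dynamics of $f$ is low-dimensional. We determine how far this is true for affine maps $f(x)=Ax+b$ in exact arithmetic. For every $p\ge2$ and $q\in(0,1)$ we construct a contraction with spectral radius $q$, and a starting point, for which the method has convergence factor $q(1-q^2)^{-1/4}$. All singular values of $A$ after the second lie below an arbitrarily prescribed positive sequence. The method is then slower than simple iteration of $f$, and it diverges if $q\ge0.787$. The dimension depends on $p$, $q$ and the prescribed sequence.

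For runs in which the Broyden matrices and their inverses stay bounded, as they do in these examples, we prove two positive results. If only one singular value exceeds $\delta$, the convergence factor is $O(\delta^{1/3})$. If fewer than $p$ exceed $\delta$, the method converges rapidly during a number of iterations of order $\delta^{-2}$. An example with three large singular values shows that this order is optimal for every fixed $p\geq4$.

**Keywords**

Limited memory, Broyden, quasi-Newton, rank reduction, singular values, counterexample.

## 1 Introduction

Many chemical reactors are operated periodically. Their limiting states are fixed points of the period map $f:\mathbb R^n\to\mathbb R^n$, which advances the discretized reactor by one cycle. The simplest way to find such a state is dynamical simulation, $x_{k+1}=f(x_k)$. This can take very many cycles, although often only a few modes are responsible for the slow convergence. Newton-Picard methods [13] exploit this fact by treating the slow modes separately.

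An alternative is to apply the method of Broyden [3] to $g(x)=f(x)-x$,

$$x_{k+1}=x_k-B_k^{-1}g(x_k),\qquad B_k=-I+Q_k,\qquad Q_0=0. \tag{1.1}$$

Each iteration adds a matrix of rank one to the update matrix $Q_k$. In the Broyden Rank Reduction (BRR) method of Van de Rotten and Verduyn Lunel [15], the $p$th singular value of $Q_k$ is removed before every update, so that $2pn$ storage locations suffice. They proved local q-superlinear convergence under the condition that the removed part is smaller than the current step. In their computations this condition is eventually violated, and yet a memory as small as $p=5$ works well for a reverse flow reactor. They end their paper by suggesting that low-dimensional dynamics might be the reason.

In this paper we test that suggestion in a very favorable setting. We take $f(x)=Ax+b$, and we say that $f$ has *$r$ slow modes* if $\sigma_{r+1}(A)\le\delta$ for a small number $\delta$. A single period then damps everything outside an $r$-dimensional subspace by the factor $\delta$. If $\delta=0$, $p>r$ and $A-I$ is invertible, nothing is ever removed. By the theorem of Gay [8] the method then terminates, provided that no $B_k$ is singular. It is natural to expect that the convergence factor

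$$R=\limsup_{k\to\infty}\|g(x_k)\|^{1/k}$$

is small when $\delta$ is small and $p$ is much larger than $r$. We show that this is false for $r=2$.

We begin with an example that has too little memory. Write $g_k=g(x_k)$ and $s_k=x_{k+1}-x_k$. For an affine map, (1.1) gives

$$(I-Q_k)s_k=g_k,\qquad g_{k+1}=(A-Q_k)s_k. \tag{1.2}$$

If $p=1$, then $Q_{k+1}=As_ks_k^T/s_k^Ts_k$.

**Example 1.1** Let $0<q<1$, identify $\mathbb R^2$ with $\mathbb C$, and let $G_q$ be multiplication by $\lambda=q^2+iq\sqrt{1-q^2}$. Note that $|\lambda|=q$. We take $A=G_q$ and $p=1$.

Suppose that $Q_kg_k=0$, as is the case for $k=0$. After a rotation and a scaling, $g_k=1$. Then $s_k=1$, $g_{k+1}=\lambda$ and $Q_{k+1}\zeta=\lambda\operatorname{Re}\zeta$. From (1.2),

$$s_{k+1}=\frac{\lambda}{1-q^2},\qquad g_{k+2}=i\lambda\operatorname{Im}s_{k+1}=\frac{iq\lambda}{\sqrt{1-q^2}}.$$

Thus $g_{k+2}$ is orthogonal to $s_{k+1}$, so $Q_{k+2}g_{k+2}=0$ and the pattern repeats. For all $k$ we obtain

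$$\|g_{k+2}\|=\frac{q^2}{\sqrt{1-q^2}}\,\|g_k\|,\qquad R=\frac{q}{(1-q^2)^{1/4}}. \tag{1.3}$$

This factor is larger than the factor $q$ of dynamical simulation. It exceeds one when $q^2>(\sqrt5-1)/2$.

Our main result is that no fixed amount of memory cures this example. For every $p\ge2$ we add extra dimensions and perturb $G_q$ by an arbitrarily small amount. The perturbed map still has two slow modes, but from a suitable starting point the BRR method with memory $p$ eventually satisfies (1.3) exactly. The reason is that $p-1$ singular values of $Q_k$ grow larger than $q$ in directions where $A$ is negligible. They then occupy the memory permanently, and it is the information about the slow modes that is removed.

We also prove results in the other direction, for runs in which $B_k$ and $B_k^{-1}$ stay bounded. With one slow mode, $R=O(\delta^{1/3})$ for every $p$. With $r<p$ slow modes, rapid convergence persists during a number of iterations of order $\delta^{-2}$. A second example, with $r=3$, shows that this order cannot be improved.

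The closest earlier work is [15] and its journal version [16]. The latter announces a convergence proof for linear systems; we have seen only its abstract. Our examples show that, for fixed $p$, such a result needs hypotheses beyond contractivity and decay of the singular values. Ziani and Guyomarc'h [18] obtain superlinear convergence by adapting the memory during the run. Berglund and Johansson [2] study related reductions of symmetric matrices.

For $p=1$ the BRR method is the type-I Anderson method of depth one [7]. Explicit formulas for its type-II counterpart are given in [6]. On an affine contraction, type-II Anderson acceleration has factor at most $\|A\|$ for every depth [17], and Lerman and Zhang [12] determine when it does better. So the divergence found here cannot occur for that method.

Several of our tools have known origins. The Frobenius norm estimates follow the pattern of Broyden, Dennis and Moré [4]. It is known that large stored singular values can block the incremental singular value decomposition of a data stream [9]. There the blocking values are present in the data, whereas here the method creates them. The rotation in Section 5 resembles Oja's rule [14], see also [1]. Prescribing an iteration first and fitting a problem to it afterwards is a familiar device [5, 11].

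In Section 2 we define the method and list some of its properties. Section 3 contains the positive results. In Section 4 we construct the examples with two slow modes, and in Section 5 we show how soon the memory can be lost. Section 6 summarizes the results and their limitations.

## 2 The Broyden Rank Reduction method for affine maps

We write $\|\cdot\|$ for the $l_2$-norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_1(Q)\ge\sigma_2(Q)\ge\cdots$ for the singular values of $Q$. We use the Eckart-Young theorem and Weyl's inequality $\sigma_{i+j-1}(Q+Q')\le\sigma_i(Q)+\sigma_j(Q')$, cf. [10].

For a matrix $Q$ of rank at most $p$, with $p$th singular triple $(\sigma_p,u_p,v_p)$, the reduction is

$$T(Q)=Q-\sigma_pu_pv_p^T=Q(I-v_pv_p^T)=(I-u_pu_p^T)Q.$$

If $\sigma_{p-1}=\sigma_p>0$, the triple is not unique. We assume that some rule for this choice, depending only on $Q$, has been fixed. No property of the rule is used, but the examples may depend on it. For a unit vector $d$ we put

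$$U_A(W,d)=W+(A-W)dd^T=W(I-dd^T)+Add^T.$$

With $B_0=-I$ and $f(x)=Ax+b$, the scheme (2.8) of [15] takes the following form.

**Definition 2.1** *The run with memory $p$ for the matrix $A$ and the initial residual $g_0\neq0$ is given by $Q_0=0$, by (1.2), and by*

$$Q_{k+1}=U_A(T(Q_k),d_k),\qquad d_k=s_k/\|s_k\|. \tag{2.1}$$

*It is defined as long as the matrices $I-Q_k$ are invertible, and it terminates if $g_k=0$.*

Every initial residual occurs, for instance with $x_0=0$ and $b=g_0$. We say that a matrix is *supported in* a subspace $H$ if it vanishes on $H^\perp$ and has its range in $H$. For $p\ge2$, a matrix of rank at most $p$ is called *regular* if $\sigma_p=0$ or $\sigma_{p-1}>\sigma_p$.

**Lemma 2.2**

(a) *We have $\|T(Q)-Q\|=\sigma_p(Q)$ and $\|T(Q)x\|\le\|Qx\|$. The range and the row space of $T(Q)$ are contained in those of $Q$.*

(b) *On the set of matrices of rank at most $p$, the map $T$ is continuous at every regular matrix.*

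(c) *If $A$ is supported in $H$ and $g_0\in H$, then all $g_k$ and $s_k$ lie in $H$, and all $Q_k$ are supported in $H$.*

(d) *Suppose that $A's_j=As_j$ for $j<k$ and $A's_k=As_k+w$. Then replacing $A$ by $A'$ leaves $g_j$, $s_j$ and $Q_j$ unchanged for $j\le k$. It adds $w$ to $g_{k+1}$, and it adds $ws_k^T/s_k^Ts_k$ to $Q_{k+1}$.*

**Proof** Part (a) follows from the formulas for $T$. If $\sigma_p(Q)=0$, then (b) follows from (a) and the continuity of $\sigma_p$. If $\sigma_{p-1}(Q)>\sigma_p(Q)$, it follows from the continuity of the spectral projection onto the $p-1$ largest eigenvalues of $Q^TQ$. Parts (c) and (d) follow by induction from (1.2) and (2.1). □

## 3 Convergence for maps with few slow modes

In this section $r\geq1$, $\sigma_{r+1}(A)\le\delta$ with $\delta>0$, and $\Lambda=\|A\|$. Let $P$ be the orthogonal projection onto the complement of the first $r$ left singular vectors of $A$, so that $\|PA\|\le\delta$. We put

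$$Z_k=PQ_k,\qquad \theta_k=\|(A-Q_k)d_k\|=\frac{\|g_{k+1}\|}{\|s_k\|}.$$

Both theorems of this section rest on the fact that $Z_k$ can only grow slowly.

**Lemma 3.1** *For every $p\ge1$, after $k$ iterations we have*

$$\|Z_k\|_F^2\le k\delta^2,\qquad \sum_{j<k}\|Z_jd_j\|^2\le2k\delta^2.$$

**Proof** Let $v$ be the right singular vector removed from $Q_j$, with $v=0$ if $\sigma_p(Q_j)=0$. Put $\widetilde Z_j=Z_j(I-vv^T)$. By (2.1), $Z_{j+1}=\widetilde Z_j(I-d_jd_j^T)+PAd_jd_j^T$. Therefore

$$\|Z_{j+1}\|_F^2=\|Z_j\|_F^2-\|Z_jv\|^2-\|\widetilde Z_jd_j\|^2+\|PAd_j\|^2.$$

Since $\|Z_jd_j\|^2\le2\|Z_jv\|^2+2\|\widetilde Z_jd_j\|^2$, summation over $j$ gives both estimates. □

**Theorem 3.2** *If $p>r$, then after $k\geq1$ iterations*

$$\sigma_p(Q_k)\le\delta\sqrt{\frac{k}{p-r}}, \tag{3.1}$$

$$\frac1k\sum_{j<k}\theta_j^2\le\frac{r\Lambda^2}{k}+\delta^2+\frac43\Lambda\delta\sqrt{\frac{k}{p-r}}. \tag{3.2}$$

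*For every $A$ and every $p\geq1$, the left side of (3.2) is also at most $(1+p/k)\Lambda^2$.*

**Proof** The matrix $Q_k-Z_k$ has rank at most $r$. Hence $\sigma_p(Q_k)\le\sigma_{p-r}(Z_k)\le\|Z_k\|_F/\sqrt{p-r}$, and (3.1) follows from Lemma 3.1.

Let $M_j=Q_j-A$ and $\Pi=I-d_jd_j^T$, and let $(\sigma,u,v)$ be the triple removed from $Q_j$. Then $M_{j+1}=M_j\Pi-\sigma uv^T\Pi$ and $u^TM_j=\sigma v^T-u^TA$. With $t_j=\sigma\|\Pi v\|\le\sigma_p(Q_j)$ we find

$$\|M_{j+1}\|_F^2=\|M_j\|_F^2-\theta_j^2-t_j^2+2\sigma u^TA\Pi v\le\|M_j\|_F^2-\theta_j^2+2\Lambda t_j-t_j^2.$$

We sum over $j<k$. Because $Q_k$ has rank at most $\min\{k,p\}$, the Eckart-Young theorem bounds $\|A\|_F^2-\|M_k\|_F^2$ and gives

$$\sum_{j<k}\theta_j^2\le\sum_{i\le\min\{k,p\}}\sigma_i(A)^2+\sum_{j<k}(2\Lambda t_j-t_j^2).$$

The first sum on the right is at most $r\Lambda^2+k\delta^2$. Now (3.2) follows from (3.1) and $\sum_{j<k}\sqrt j\le\frac23k^{3/2}$. For the last assertion, bound the first sum by $p\Lambda^2$ and use $2\Lambda t-t^2\le\Lambda^2$. □

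**Corollary 3.3** *Let $p>r$. Suppose that the run makes $2k$ iterations with $\|B_j^{-1}\|\le\beta$, where $\beta\delta\le1/6$ and*

$$16r\beta^2\Lambda^2\le k\le\frac{p-r}{1024\,\beta^4\Lambda^2\delta^2}.$$

*Then $\|g_k\|\le2^{-k}\|g_0\|$ and $\|g_{2k}\|\le2^{-k}\|g_k\|$.*

**Proof** By (3.2), $\beta^2\sum_{j<2k}\theta_j^2\le(\frac1{16}+\frac1{18}+\frac18)k\le\frac k4$. Since $\|g_{j+1}\|\le\beta\theta_j\|g_j\|$, it suffices to apply the inequality of arithmetic and geometric means to each half of the run. □

With a single slow mode there is no restriction on the number of iterations. Most steps are then either very short or nearly parallel to the slow mode, and in the second case the secant equation supplies the necessary information.

**Theorem 3.4** *Let $p\ge1$ and $\sigma_2(A)\le\delta$. Suppose that the run is infinite, and that $\|B_k^{-1}\|\le\beta$ and $\|Q_k-A\|\le L$ for all $k$. With $\mu=\beta L$ we have*

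$$R\le\big((8\mu^2+5\mu^3)\,\delta\big)^{1/3}.$$

**Proof** We take $r=1$ and put

$$\rho_k=\frac{\|s_k\|}{\|s_{k-1}\|},\qquad \nu_k=\|Z_kd_k\|,\qquad \tau_k=\frac{\|Pg_{k+1}\|}{\|s_k\|}.$$

Then $\rho_{k+1}\le\beta\theta_k\le\mu$ and $\tau_k\le\delta+\nu_k$. By Lemma 3.1, $\sum_{j<k}\nu_j\le\sqrt2\,k\delta$. From $Ps_k=Pg_k+Z_ks_k$ we get

$$\|Pd_k\|\le\tau_{k-1}/\rho_k+\nu_k.$$

The secant equation reads $(A-Q_k)d_{k-1}=0$. Since the kernel of $P$ is a line,

$$\theta_k\le L\|(I-d_{k-1}d_{k-1}^T)d_k\|\le L\big(\|Pd_k\|+\|Pd_{k-1}\|\big).$$

For $k\ge2$ these inequalities combine to

$$\rho_{k+1}\rho_k\rho_{k-1}\le\mu^2(\tau_{k-1}+\tau_{k-2})+\mu^3(\nu_k+\nu_{k-1}).$$

The average of the right side over $k=2,5,\dots,3m-1$ is at most

$$\big(3(1+\sqrt2)\mu^2+3\sqrt2\,\mu^3\big)\delta\le(8\mu^2+5\mu^3)\delta.$$

Hence $\|s_{3m}\|\le((8\mu^2+5\mu^3)\delta)^m\|s_0\|$. The theorem follows from $\rho_k\le\mu$ and $\|g_{k+1}\|\le L\|s_k\|$. □

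## 4 Divergence with two slow modes

We now show that after an arbitrarily small perturbation in additional dimensions, memory $p$ can be worth no more than memory one. A matrix $G$ on a subspace of $\mathbb R^n$ is always extended by zero on the orthogonal complement.

**Theorem 4.1** *Let $p\ge2$, let $G$ be an $(r\times r)$-matrix with $0<\|G\|<1$, and let $e\in\mathbb R^r$ be a unit vector. Let $\varepsilon$ and $\varepsilon_{r+1},\varepsilon_{r+2},\dots$ be positive numbers. Then there are a dimension $n$, a matrix $A$ on $\mathbb R^n\supset\mathbb R^r$, an initial residual $g_0$ and an index $K$ with the following properties.*

(i) *We have $\|A-G\|<\varepsilon$ and $\sigma_j(A)\le\varepsilon_j$ for $r<j\le n$. The eigenvalues of $A$ are those of $G$ together with $n-r$ numbers of modulus less than $\varepsilon$.*

(ii) *In the run with memory $p$, every $B_k$ is invertible and $\|B_k-B_0\|<\|G\|+\varepsilon$.*

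(iii) *The residuals $g_K,g_{K+1},\dots$ are those of the run with memory one for $G$ that starts from a positive multiple of $e$.*

Taking $G=G_q$ and using Example 1.1, we obtain the result announced in the introduction.

**Corollary 4.2** *Let $p\ge2$, $0<q<1$ and $0<\varepsilon<\min\{q,1-q\}$, and let $\varepsilon_3,\varepsilon_4,\dots$ be positive. There is an affine contraction $f(x)=Ax+b$, in some dimension $n$, such that $A$ has spectral radius $q$, $\|A\|<q+\varepsilon$, and $\sigma_j(A)\le\varepsilon_j$ for $3\le j\le n$. The BRR method with memory $p$, started with $x_0=0$ and $B_0=-I$, is defined for all $k$ and satisfies*

$$\|B_k-B_0\|<q+\varepsilon,\qquad \lim_{k\to\infty}\|g(x_k)\|^{1/k}=\frac{q}{(1-q^2)^{1/4}}.$$

*In particular, $\|x_k\|\to\infty$ if $q^2>(\sqrt5-1)/2$.*

These runs satisfy the boundedness assumptions of Theorem 3.4 with $\beta=1/(1-q-\varepsilon)$ and $L=2(q+\varepsilon)$, regardless of the numbers $\varepsilon_j$. So that theorem does not extend from one slow mode to two. Moreover, the last assertion of Theorem 3.2 gives $R\le(q+\varepsilon)/(1-q-\varepsilon)$ for every run with $\|A\|\le q+\varepsilon$ and $\|B_k-B_0\|\le q+\varepsilon$. Among such runs, the factor in Corollary 4.2 is the worst possible to first order in $q$, when $\varepsilon$ is negligible.

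The proof of Theorem 4.1 has three parts. We first show that certain freely chosen sequences of updates can be imitated by a genuine run. Then we show how to leave such a sequence and enter the slow modes. Finally we choose the updates so that the stored singular values become large.

### 4.1 Realization of a prescribed sequence of updates

Let $X$ and $Y$ be orthogonal subspaces, and let $E$ be a matrix that vanishes on $X^\perp$ and has its range in $Y$. Given unit vectors $\xi_1,\dots,\xi_N\in X$, we define

$$W_0=0,\qquad V_j=U_E(W_{j-1},\xi_j),\qquad W_j=T(V_j). \tag{4.1}$$

We call $\xi_1,\dots,\xi_N$ a *schedule for $E$* if every $V_j$ is regular. All $V_j$ and $W_j$ vanish on $X^\perp$ and have their range in $Y$. Their squares are therefore zero, so that $I-V_j$ and $I-W_j$ are invertible.

Given a schedule, we add orthonormal vectors $t_1,t_1',\dots,t_N,t_N'$, orthogonal to $X\oplus Y$, and put

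$$H_j=X\oplus Y\oplus\operatorname{span}\{t_1,t_1',\dots,t_j,t_j'\}.$$

**Lemma 4.3** *For $1\le j\le N$ and every $\eta>0$ there are a matrix $A$ supported in $H_j$, with $\|A-E\|<\eta$, and a vector $g_0\in H_j$ such that:*

(a) *the run with memory $p$ makes $2j$ iterations and ends with $g_{2j}=0$;*

(b) *the last step $s_{2j-1}$ is not in the span of the earlier steps;*

(c) *$\|Q_{2i-1}-V_i\|<\eta$ and $\|Q_{2i}-W_i\|<\eta$ for $1\le i\le j$.*

**Proof** We use induction on $j$. Write $W=W_{j-1}$, $t=t_j$ and $t'=t_j'$. For $\kappa>0$ define

$$\xi=\frac{\xi_j+\kappa t}{\sqrt{1+\kappa^2}},\qquad E'=E+\kappa t't^T,\qquad V=U_{E'}(W,\xi),$$

$$w=(I-W)\xi,\qquad z=(E'-W)\xi.$$

The matrices $E'$ and $V$ vanish on $Y\oplus\operatorname{span}\{t'\}$. This space contains $z$ and the range of $V$. Hence

$$V^2=0,\qquad E'z=Vz=0,\qquad t'^Tz=\frac{\kappa^2}{\sqrt{1+\kappa^2}}\ne0,\qquad t'^Tw=0. \tag{4.2}$$

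As $\kappa\to0$, we have $V\to V_j$. By Lemma 2.2(b) we can fix $\kappa<\eta/2$ so small that every $Q$ of rank at most $p$ in some neighborhood of $V$ satisfies

$$\|Q-V_j\|<\eta/2,\qquad\|T(Q)-W_j\|<\eta/2. \tag{4.3}$$

If $j=1$, we set $A'=E'$, $g_0=w$ and $\rho=1$. The limits below are then equalities.

If $j>1$, let $A^-$ and $g_0$ be given by the induction hypothesis, with an accuracy $\eta'$ that will tend to zero. By (b) there is a vector $\ell\in H_{j-1}$ with $\ell^Ts_{2j-3}=1$ that is orthogonal to all earlier steps. We set

$$A'=A^-+\kappa t't^T+\rho\,w\ell^T.$$

By Lemma 2.2(c) and (d), the steps $s_0,\dots,s_{2j-3}$ are unchanged, and now $g_{2j-2}=\rho w$. We choose $\rho>0$ so small that both $\rho w\ell^T$ and the change in $Q_{2j-2}$ have norm less than $\eta'$.

Let $\eta'\to0$, with $\kappa$ fixed. Then $A'\to E'$ and $Q_{2j-2}\to W$. Since $W$ has rank less than $p$, also $T(Q_{2j-2})\to W$. From (1.2), (2.1) and (4.2) it follows that the next two iterations are defined for small $\eta'$, and that successively

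$$\frac{s_{2j-2}}\rho\to\xi,\qquad Q_{2j-1}\to V,\qquad\frac{g_{2j-1}}\rho\to z,\qquad\frac{s_{2j-1}}\rho\to z,\qquad\frac{g_{2j}}\rho\to0. \tag{4.4}$$

The vector $t'$ is orthogonal to $g_{2j-2}$ and to the range of $Q_{2j-2}$. It is therefore orthogonal to $s_{2j-2}=g_{2j-2}+Q_{2j-2}s_{2j-2}$, as well as to the earlier steps, which lie in $H_{j-1}$. On the other hand, $t'^Ts_{2j-1}/\rho\to t'^Tz\ne0$. This proves (b) and allows us to define

$$A=A'-\frac{g_{2j}\,t'^T}{t'^Ts_{2j-1}}.$$

This matrix is supported in $H_j$, and $A-A'\to0$ by (4.4). By Lemma 2.2(d), the run for $A$ has the same steps $s_0,\dots,s_{2j-1}$ and the same matrices $Q_0,\dots,Q_{2j-1}$, while its next residual is zero. This proves (a).

Finally, $d=d_{2j-1}$ tends to $z/\|z\|$. By Lemma 2.2(a) and (4.2),

$$\|Q_{2j}-T(Q_{2j-1})\|\le\|Ad\|+\|Q_{2j-1}d\|\to0.$$

Together with (4.3) and the induction hypothesis, this gives (c) and $\|A-E\|<\eta$ for small $\eta'$. □

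### 4.2 Transition to the slow modes

We now put $\mathbb R^n=H_N\oplus\operatorname{span}\{c\}\oplus S$. The sum is orthogonal, $c$ is a unit vector, and $S=\mathbb R^r$ is the space on which $G$ acts.

**Lemma 4.4** *Suppose that a schedule for $E$ satisfies $\sigma_{p-1}(W_N)>\|G\|$, where $\|G\|<1$. Let $e\in S$ be a unit vector and let $K=2N+1$. For every $\eta>0$ there are $A$ and $g_0$ such that all $B_k$ in the run with memory $p$ are invertible, statement (iii) of Theorem 4.1 holds, and:*

(a) *$\|A-E-G\|<\eta$, and the eigenvalues of $A$ are those of $G$ together with $n-r$ numbers of modulus less than $\eta$;*

(b) *for $k\le K$, the matrix $Q_k$ is within $\eta$ of one of the $V_j$ or $W_j$;*

(c) *for $k>K$, we have $Q_k=\widehat W+Gd_{k-1}d_{k-1}^T$ with $d_{k-1}\in S$, where $\widehat W$ is a fixed matrix of rank $p-1$, supported in $S^\perp$ and within $\eta$ of $W_N$.*

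**Proof** Let $A^-$ and $g_0$ be given by Lemma 4.3 with $j=N$ and accuracy $\eta'$. Choose $\ell\in H_N$ orthogonal to $s_0,\dots,s_{2N-2}$, with $\ell^Ts_{2N-1}=1$. Define

$$A=A^-+\rho\,c\,\ell^T+\rho\,e\,c^T+G.$$

We first take $\eta'$ small, and then $\rho>0$ small. The matrix $A$ is block triangular with diagonal blocks $A^-$, $0$ and $G$. Since $A^-$ is close to the nilpotent matrix $E$, (a) holds.

By Lemma 2.2(d), the first $2N$ steps are unchanged and $g_{2N}=\rho c$. The matrices $Q_{2N}$ and $\widehat W=T(Q_{2N})$ are close to $W_N$. They vanish on $H_N^\perp$ and have their range in $H_N\oplus\operatorname{span}\{c\}$. Therefore

$$s_{2N}=\rho c,\qquad g_K=\rho^2e,\qquad Q_K=\widehat W+\rho\,ec^T.$$

This gives (b), and $I-Q_k$ is invertible for $k\le K$. We may assume that $I-\widehat W$ is invertible and that $\sigma_{p-1}(\widehat W)>\max\{\rho,\|G\|\}$.

The vector $e$ is orthogonal to the range of $\widehat W$, and $c$ is orthogonal to its row space. So $(\rho,e,c)$ is the $p$th singular triple of $Q_K$, and $T(Q_K)=\widehat W$. As $Q_K$ vanishes on $S$, we get $s_K=g_K$, $g_{K+1}=Gg_K$ and $Q_{K+1}=\widehat W+Gee^T$. This is the first iteration of the run with memory one for $G$.

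Suppose now that $g_k\in S$ and $Q_k=\widehat W+Gd_{k-1}d_{k-1}^T$ with $d_{k-1}\in S$. Then $I-Q_k$ is block diagonal, and it is invertible because $\|G\|<1$. Hence $s_k$ and $g_{k+1}$ lie in $S$ and are given by the formulas for memory one. Since $\|Gd_{k-1}\|<\sigma_{p-1}(\widehat W)$, we again have $T(Q_k)=\widehat W$. Thus $Q_{k+1}=\widehat W+Gd_kd_k^T$, which completes the induction. □

### 4.3 Growth of the stored singular values

It remains to find a schedule for a small matrix $E$ such that $W_N$ has $p-1$ large singular values. We produce them one at a time, each in its own plane.

**Lemma 4.5** *There are unit vectors $\xi_1,\xi_2,\dots\in\mathbb R^2$ with the following property. Put $W_1=\xi_1\xi_1^T$. For $j\geq2$ put $V_j=U_I(W_{j-1},\xi_j)$, and let $W_j$ be the best rank-one approximation of $V_j$. Then $\sigma_2(V_j)<1<\sigma_1(V_j)$ for $j\ge2$, and $\|W_j\|\to\infty$.*

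**Proof** We write real $(2\times2)$-matrices as maps $\zeta\mapsto\alpha\zeta+\alpha_*\bar\zeta$ on $\mathbb C$. The singular values of such a map are $|\alpha|+|\alpha_*|$ and $\big||\alpha|-|\alpha_*|\big|$. If $\alpha\alpha_*\ne0$, its best rank-one approximation is obtained by keeping the arguments of $\alpha$ and $\alpha_*$ and replacing both moduli by their mean.

Let $W$ have rank one and norm $\sigma$, so that $\alpha=\frac\sigma2e^{i\varphi}$ and $|\alpha_*|=\frac\sigma2$. For a unit vector $\xi$, the projection $I-\xi\xi^T$ is the map $\zeta\mapsto(\zeta-\xi^2\bar\zeta)/2$. Hence $V=U_I(W,\xi)=I+(W-I)(I-\xi\xi^T)$ has the coefficients

$$\alpha'=\tfrac12(\alpha+1-\alpha_*\bar\xi^2),\qquad\alpha_*'=-\xi^2(\alpha'-1).$$

By the choice of $\xi$ we can thus obtain any $\alpha'$ on the circle

$$|2\alpha'-\alpha-1|=\sigma/2. \tag{4.5}$$

If $\alpha'$ is not real, the strict triangle inequality gives $\sigma_2(V)<1<\sigma_1(V)$. The best rank-one approximation of $V$ then has the parameters

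$$\sigma'=|\alpha'|+|\alpha'-1|,\qquad\varphi'=\arg\alpha'.$$

For $W_1$ we have $\sigma=1$ and $\alpha=\frac12$, and we choose $\alpha'=(3+i)/4$. Then $W_2$ has $\sigma=(\sqrt{10}+\sqrt2)/4$ and $\cos\varphi=3/\sqrt{10}$, so that $\sigma\cos\varphi>1$.

From now on we keep $\varphi$ fixed and take $\alpha'=te^{i\varphi}$ with $t>0$. Condition (4.5) becomes

$$h(t):=\Big(2t-\frac\sigma2-\cos\varphi\Big)^2+\sin^2\varphi-\frac{\sigma^2}4=0.$$

The new norm $t+|te^{i\varphi}-1|$ is strictly increasing in $t$. It equals $\sigma$ at the point $t_0>0$ given by

$$2t_0=\frac{\sigma^2-1}{\sigma-\cos\varphi}=\sigma+\cos\varphi-\frac{\sin^2\varphi}{\sigma-\cos\varphi}.$$

Substitution yields

$$h(t_0)=\frac{\sin^2\varphi\,(1-\sigma\cos\varphi)}{(\sigma-\cos\varphi)^2}<0.$$

So $h$ has a root larger than $t_0$, and we choose this root. The new norm is then a continuous function $\Phi(\sigma)$ with $\Phi(\sigma)>\sigma$ for all $\sigma>1/\cos\varphi$. The norms $\|W_j\|$ therefore increase, and they cannot have a finite limit. □

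**Proof (of Theorem 4.1)** Choose $0<\delta<\|G\|$ with $2\delta\le\min\{\varepsilon,\varepsilon_{r+1},\dots,\varepsilon_{r+2p-2}\}$. Let $X_1,Y_1,\dots,X_{p-1},Y_{p-1}$ be mutually orthogonal planes. Let $X$ be the sum of the $X_i$, let $Y$ be the sum of the $Y_i$, and let $E$ map each $X_i$ onto $Y_i$ as $\delta$ times an isometry. In suitable coordinates every block of $E$ is $\delta I$, so Lemma 4.5 applies to it after scaling.

The schedule begins with the vector $\xi_1$ of that lemma in each of the planes $X_i$. No reduction takes place, and $W_{p-1}$ has $p-1$ singular values equal to $\delta$.

We then treat the planes one after another. In $X_i$ we continue with the vectors of Lemma 4.5 until the norm of the $i$th block first exceeds $\|G\|$. At each of these updates the $i$th block has one singular value above $\delta$ and one below $\delta$. Each of the other $p-2$ blocks has rank one and norm at least $\delta$. Hence $V_j$ is regular, and $T$ replaces the $i$th block by its best rank-one approximation, as the lemma requires. An update increases the norm of a block by at most $\delta$. The resulting schedule therefore satisfies

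$$\sigma_{p-1}(W_N)>\|G\|,\qquad\|W_j\|=\|V_j\|\le\|G\|+\delta.$$

This fixes $N$ and $n$. We apply Lemma 4.4 with $\eta<\min\{\delta,\varepsilon_{r+1},\dots,\varepsilon_n\}$, which gives (ii) and (iii). Since $\|E\|=\delta$, we have $\|A-G\|<\varepsilon$. Furthermore $\sigma_j(E+G)\le\delta$ for $j>r$, and $\sigma_j(E+G)=0$ for $j>r+2p-2$. Together with Lemma 4.4(a), this gives (i). □

## 5 The number of iterations before the memory is lost

According to (3.1), the removed singular values remain small during a number of iterations of order $\delta^{-2}$. We now show that the memory can be lost within this order. The construction uses a third slow mode, which supplies a large singular value at once. The corresponding left singular vector is then turned out of that mode, so that the mode can be used again.

**Theorem 5.1** *Let $p\ge2$ and $0<\delta\le q<1$. There are a dimension $n$, a matrix $A$ with spectral radius $q$, and an initial residual such that*

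$$\|A\|\le3q\sqrt p,\qquad\sigma_4(A)\le\delta,$$

*and such that the run with memory $p$ has the following properties. It is infinite, with $\|B_k^{-1}\|\le\max\{17,1/(1-q)\}$ for all $k$. For some $K$ with $K+1\le2000\,pq^2/\delta^2$, and for all $k\ge K$,*

$$\sigma_p(Q_{k+1})=q,\qquad\|g_{k+2}\|=\frac{q^2}{\sqrt{1-q^2}}\,\|g_k\|.$$

For $p\ge4$ and $r=3$, the bound (3.1) is thus attained at $k=K+1$ up to a factor of at most $90$. For $q=4/5$ the residual grows by the factor $16/15$ in every two iterations after the $K$th. So, for fixed $p\geq4$, the estimate $\|g_{2k}\|\le2^{-k}\|g_k\|$ of Corollary 3.3 cannot be extended beyond the order $\delta^{-2}$.

**Proof (of Theorem 5.1)** Put $\Gamma=2q$, $\gamma=\delta/2$ and $m=\Gamma^2/\gamma^2\ge16$. Choose numbers $\delta>\gamma_1>\dots>\gamma_{p-1}>\gamma$. For $1\le i\le p-1$, let the vectors $h_i,a_i,a_i',f_i$ form an orthonormal basis of $X$. Let $y_0$ and the vectors $y_i,f_i'$ form an orthonormal basis of $Y$. Define

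$$Eh_i=\Gamma y_0,\qquad Ea_i=\gamma y_0,\qquad Ea_i'=\gamma y_i,\qquad Ef_i=\gamma_if_i'.$$

Then $\sigma_1(E)^2=(p-1)(\Gamma^2+\gamma^2)<9pq^2$ and $\sigma_2(E)=\gamma_1<\delta$.

The schedule starts with $f_1,\dots,f_{p-1}$, which gives the matrix $\sum_l\gamma_lf_l'f_l^T$. It continues with $p-1$ stages. We show that after stage $i$ the current matrix is

$$\sum_{l\le i}y_lz_l^T+\sum_{l\le p-1-i}\gamma_lf_l'f_l^T, \tag{5.1}$$

where $z_l\in\operatorname{span}\{h_l,a_l,a_l'\}$ and $\frac32q\le\|z_l\|<15q$.

Stage $i$ begins with the vector $h_i$. The update adds the singular triple $(\Gamma,y_0,h_i)$, and the reduction removes the term with $\gamma_{p-i}$.

The remaining vectors of the stage lie in $\operatorname{span}\{a_i,a_i'\}$ and affect only the new term. Write this term as $uz^T$, with $u=\cos\varphi\,y_0+\sin\varphi\,y_i$ and $z\in\operatorname{span}\{h_i,a_i,a_i'\}$. Initially $\varphi=0$ and $z=\Gamma h_i$. We shall increase $\varphi$ to $\pi/2$. After $j$ of these updates we shall have

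$$z^Th_i\ge\tfrac34\Gamma,\qquad\|z\|^2\le\Gamma^2+j\gamma^2. \tag{5.2}$$

For $\chi\in[0,\pi/4]$ let $\xi=\cos(\varphi+\chi)a_i+\sin(\varphi+\chi)a_i'$. Then $E\xi=\gamma w$, where $w$ is the unit vector at angle $\varphi+\chi$ in the plane of $y_0$ and $y_i$. The updated block is

$$V=uz^T(I-\xi\xi^T)+\gamma w\xi^T,\qquad VV^T=\omega^2uu^T+\gamma^2ww^T,$$

with $\omega=\|(I-\xi\xi^T)z\|$. Note that $\frac34\Gamma\le\omega\le\|z\|$.

The second singular value of $V$ is at most $\gamma$. Its first singular value is larger than $\gamma$, and so are those of the other $p-2$ terms, which are orthogonal to $V$ on both sides. So the full matrix is regular, and the reduction replaces $V$ by $u'z'^T$. Here $u'$ is the dominant eigenvector of $VV^T$ and $z'=V^Tu'$. The vector $u'$ lies at angle $\varphi+\Delta$, where $0\le\Delta<\pi/4$ and

$$\tan2\Delta=\frac{\gamma^2\sin2\chi}{\omega^2+\gamma^2\cos2\chi}.$$

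The angle $\Delta$ depends continuously on $\chi$ and vanishes at $\chi=0$. At $\chi=\pi/4$, (5.2) gives $\tan2\Delta\ge1/(m+j)$. Since $\arctan x\ge\pi x/4$ on $[0,1]$, we can choose $\chi$ such that

$$\Delta=\Delta_j:=\min\Big\{\frac{\pi}{8(m+j)},\ \frac\pi2-\varphi\Big\}.$$

We have $\|z'\|^2\le\|z\|^2+\gamma^2$ and $z'^Th_i=\cos\Delta_j\cdot z^Th_i$. Moreover

$$\prod_{l\le j}\cos\Delta_l\ge1-\frac12\sum_{l\le j}\Delta_l^2\ge1-\frac{\pi^2}{32m}>\frac34.$$

Thus (5.2) is preserved.

Because $\sum_{j<J}1/(m+j)\ge\log(1+J/m)$, the angle $\pi/2$ is reached after at most $\lceil(e^4-1)m\rceil\le54m$ updates. Then $u=y_i$, and throughout the stage $\|z\|\le\sqrt{55}\,\Gamma<15q$. This proves (5.1).

The complete schedule has length $N\le(p-1)(2+54m)$, so that $2N+2\le2000\,pq^2/\delta^2$. It satisfies $\sigma_{p-1}(W_N)\ge\frac32q$. For all $V_j$ we have $\|(I-V_j)^{-1}\|=\|I+V_j\|<16$, and the same holds for the $W_j$.

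We apply Lemma 4.4 with $G=G_q$ and $\eta$ sufficiently small. Part (a) gives the assertions about $A$, because $\sigma_4(E+G_q)=\gamma_1<\delta$. Parts (b) and (c) give the bound on $B_k^{-1}$. Since $\|G_qd\|=q$ for every unit vector $d\in S$, part (c) also gives $\sigma_p(Q_{k+1})=q$ for $k\ge K$. The last equality of the theorem is (1.3). □

## 6 Conclusion

For affine maps we have determined to what extent a small number of slow modes explains the success of the BRR method. As long as the Broyden matrices and their inverses stay bounded, one slow mode is handled by any memory. Under the same condition, $r$ slow modes are handled by memory $p>r$ during a number of iterations of order $\delta^{-2}$.

Neither statement can be extended. With two slow modes the method can diverge on a contraction, for any fixed $p$ and however fast the remaining singular values decay. With three slow modes the memory can already be lost after a number of iterations of order $\delta^{-2}$. In both cases the reduction keeps the largest singular values of the update matrix, but these no longer describe the Jacobian.

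These are worst-case statements in exact arithmetic. The dimension of the examples grows as $\delta$ decreases, and their starting points are special. By Corollary 3.3, for small $\delta$ the residual becomes extremely small before it starts to grow, so a computation with an ordinary stopping criterion would end earlier. The results are therefore consistent with the experiments in [15]. They do not cover the inverse form of the method or the variants that increase $p$. We do not know whether divergence with few slow modes can occur for an open set of problems, or in a dimension independent of $\delta$.
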